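# The Cost of Precoding in Joint LP Decoding of Regular LDPC Codes and Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive precoder is a standard way to improve the distance properties of a coded partial-response channel. This paper asks what it does to the joint linear-programming (LP) decoder of Kim and Pfister and of Flanagan. Consider random cosets of random $(J,K)$-regular low-density parity-check (LDPC) codes of length $N$, with $3\le J<K$, and let $\beta=\ln(J-1)/\ln((J-1)(K-1))$. Without a precoder, the minimum generalized squared Euclidean distance to a pseudo-codeword is typically $N^{2\beta+o(1)}$. With any recursive precoder $1/q(z)$, it falls to $N^{\beta/(1+\beta)+o(1)}$. For $(3,5)$ codes, the exponent drops from $2/3$ to $1/4$. In Gaussian noise at any sufficiently high fixed SNR, the negative logarithm of the word error rate has the same exponent.

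These results follow from a classification of all finite-state intersymbol interference channels that are primitive and observable (the outputs locally determine a typical trellis path). For a typical transmitted word, the exponent is decided by whether the channel has a synchronizing input. For the average error rate, exactly three exponents occur: $2\beta$, $2\beta/(1+2\beta)$, and $\beta/(1+\beta)$. Clipping the branch metrics does not remove the loss due to precoding, whereas separate detection and LP decoding has an exponentially small error rate at high SNR.

## I. Introduction

### A. Motivation and Problem Statement

A code followed by an intersymbol interference (ISI) channel can be viewed as a serial concatenation. The analysis of such concatenations shows that a recursive inner encoder produces an interleaver gain under maximum-likelihood decoding [4]. For this reason, partial-response channels are often given a recursive precoder. The precoder can hurt the convergence of turbo equalization [5], but it is usually expected to help at very low error rates.

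These error rates are too low to simulate. To predict them, Kim and Pfister [1] extended the LP decoder of Feldman, Wainwright, and Karger [3] to a code and a channel trellis together. The same LP had been found by Flanagan [2]. Kim and Pfister showed that the pairwise error probability of a joint-decoding pseudo-codeword (JD-PCW) is determined by a generalized Euclidean distance. Their running examples are the dicode channel (DIC) and its precoded version (pDIC). This suggests a question that does not appear to have been considered: *how does the precoder change the growth of the minimum generalized distance with the block length?*

For memoryless channels, Koetter and Vontobel's canonical completion shows that every $(J,K)$-regular code has a pseudo-codeword of Gaussian pseudo-weight $O(N^{2\beta})$ [6], where

$$\beta\triangleq\frac{\ln(J-1)}{\ln(J-1)+\ln(K-1)}\in\left(0,\tfrac12\right).$$

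Girth arguments give stretched-exponential upper bounds on the error rate [7], [8], and the exponent $\beta$ also governs the edge weights of dual witnesses [11]. Expander codes correct a constant fraction of errors under LP decoding [9], and clipping the log-likelihood ratios restores exponential decay in Gaussian noise [10]. For systems with a trellis, Taghavi and Siegel [12] found ISI channels on which a different relaxation fails at every SNR. Goldenberg and Burshtein [13] bounded the LP error rate of repeat-accumulate codes. We know of no earlier determination of the distance growth for the joint LP.

We find that precoding lowers the exponent by more than a factor of two. The mechanism is easiest to see on the pDIC, where one wrong input inverts all later states. A pseudo-codeword can make this inversion at a random time in a window of length $L$, and undo it later in the same way. It then follows the inverted path with full weight for $L$ steps, although each code bit changes by only about $1/L$. Satisfying the parity checks adds a cost of roughly $(N/L)^\beta$. The squared distance is therefore roughly

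$$\frac{\left(L+(N/L)^\beta\right)^2}{L},$$

which is smallest when $L$ is of order $N^{\beta/(1+\beta)}$.

We make this construction rigorous and prove that its exponent is optimal for random regular codes. The table lists the resulting exponents $\theta$ in the word error rate (WER) $\exp(-N^{\theta+o(1)})$. It applies to primitive, observable channels, random cosets of random regular codes, and sufficiently high fixed SNR. The channel types are defined in Section II.

| Channel | Typical word | Average over words |
|---|---|---|
| Type I (e.g., unprecoded partial response) | $2\beta$ | $2\beta$ |
| Type II | $2\beta$ | $2\beta/(1+2\beta)$ |
| Type III, synchronizing | $2\beta$ | $\beta/(1+\beta)$ |
| Not synchronizing (e.g., precoded partial response) | $\beta/(1+\beta)$ | $\beta/(1+\beta)$ |

The value $2\beta$ is the one suggested by the memoryless theory. The main contributions are the two smaller exponents and the classification.

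### B. Notation

Fix $3\le J<K$. The parity-check matrix $H$ has $N$ columns, column weight $J$, and row weight $K$. A *random* $H$ is uniform among such matrices. The set of bits in check $j$ is $\mathcal N(j)$, and the set of checks adjacent to a set $U$ of bits is $\mathcal N(U)$. Intervals consist of integers, and $f(U)\triangleq\sum_{t\in U}f_t$.

The letters $C$ and $\kappa$ denote positive constants that depend only on the channel, $J$, and $K$. They may change from line to line. Dependence on a parameter $b$ is shown by a subscript. For $0<b<1$ we always put $p=1/(1-b)$, so that $p$ and $1/b$ are conjugate exponents.

An event holds *with high probability* (whp) if its probability tends to one as $N\to\infty$. The statement "$X=N^{\theta+o(1)}$ whp" means that, for every $\epsilon>0$, whp $N^{\theta-\epsilon}\le X\le N^{\theta+\epsilon}$.

### C. Background: Joint LP Decoding

**Definition 1.** A *finite-state ISI channel* (FSISIC) consists of a finite state set $\mathcal S$, a known initial state, a next-state function, and an output function $a(x,s)$ with values in a finite set $\mathcal A\subset\mathbb R$. An input word $x\in\{0,1\}^N$ defines an unterminated trellis path with edges $e_t(x)=(x_t,s_{t-1})$ and outputs $a_t(x)$. When $c$ is sent, the receiver sees $y=a(c)+v$, where the $v_t$ are independent zero-mean Gaussians of variance $\sigma^2>0$.

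As in [15], we add to the codeword a uniformly random scrambling word known to the receiver. The transmitted word $c$ is then uniform on $\{0,1\}^N$ and independent of $H$.

**Definition 2 ([1], [2]).** The *joint LP decoder* minimizes $\sum_{t,e}g_{t,e}(y_t-a(e))^2$ over the unit flows $g$ through the trellis whose input marginals, after descrambling, lie in the fundamental polytope $\mathcal P(H)$. It *fails* unless the transmitted path is the unique minimizer. The failure probability given $H$ and $c$ is $P_{w|c}$, and its average over $c$ is $P_w$.

Here $\mathcal P(H)$ is the intersection of the convex hulls of the single-check codes. We use two standard facts about it [3], [6]. First, it is invariant under complementing the coordinates in the support of a codeword. Second, it is contained in the *fundamental cone*

$$\mathcal K(H)\triangleq\Big\{f\ge0\ \Big|\ f_i\le\sum_{i'\in\mathcal N(j)\setminus i}f_{i'}\ \text{ for all } j \text{ and } i\in\mathcal N(j)\Big\},$$

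and it coincides with this cone near the origin.

### D. Outline of the Paper

Section II defines the channel classes and relates the WER to the minimum generalized distance. Section III constructs pseudo-codewords at small distance, and Section IV gives the matching guarantees. The main theorems are proved in Section V. Section VI concludes, and three auxiliary proofs appear in the Appendix.

## II. Channel Classes and Pseudo-Codeword Distance

### A. Channel Classes

**Definition 3.** A FSISIC is *primitive* if, for some $m\ge1$, every state can be driven to every state by an input word of length exactly $m$.

A position $t$ is *$\ell$-good* for $c$ if $\ell<t\le N-\ell$ and the following holds: every path segment on $[t-\ell,t+\ell]$, from any starting state, that has the transmitted outputs uses the edge $e_t(c)$. All other positions are *bad*. The channel is *observable* if, for every initial state, the middle position of a uniform word of length $2\ell+1$ is $\ell$-good with probability tending to one as $\ell\to\infty$.

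**Definition 4.** A FSISIC is *synchronizing* [17] if some input word, called a *reset word*, drives all states to the same state.

Let $\mathcal D(s,s',w)$ be the set of times at which the runs from states $s$ and $s'$, both driven by the word $w$, have different outputs. The channel has

- *Type I* if all these sets lie in one finite interval;
- *Type II* if it is not of Type I, but these sets have bounded size;
- *Type III* if their sizes are unbounded.

The main examples are the *partial-response channels*

$$a_t=\sum_{i=0}^{n_h}h_iw_{t-i},\qquad w_t=x_t\oplus\bigoplus_{i=1}^{n_q}q_iw_{t-i},\qquad h_0h_{n_h}\ne0,$$

whose state consists of the last $\max(n_h,n_q)$ bits of $w$. The channel is *unprecoded* if $n_q=0$. It is *precoded* if $n_q\ge1$ and $q_{n_q}=1$. This family contains the DIC, pDIC, and PR2 channels of [1].

**Proposition 5.** *Every partial-response channel is primitive and observable. An unprecoded one is synchronizing and of Type I. A precoded one is not synchronizing.*

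*Proof:* See Appendix A. ∎

**Example 6.** Take $\mathcal S=\{0,1\}$. Let input 0 toggle the state, and let input 1 reset it to 0. This trellis is primitive with $m=2$, and it is synchronizing. With $a(x,s)=x(1+s)$, two runs can differ only at the first input 1, so the channel has Type II. With $a(x,s)=2x+s$, it has Type III. Both channels are observable, because the outputs reveal the inputs and an input 1 reveals all later states.

From now on, the channel is assumed to be primitive and observable.

### B. Minimum Generalized Euclidean Distance

Every unit flow is a mixture of paths. It is convenient to work with unnormalized mixtures.

**Definition 7.** Fix $c$ and put $\Delta_t(x)=a_t(x)-a_t(c)$. A *deviation* is a finite nonnegative measure $\mu$ on $\{0,1\}^N$. With it we associate

$$f_t=\mu\{x_t\ne c_t\},\qquad \pi_t=\mu\{e_t(x)\ne e_t(c)\},\qquad \omega_t=\mu\{\Delta_t(x)\ne0\},$$

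$$d_t=\sum_x\mu(x)\Delta_t(x),\qquad \Gamma=\sum_x\mu(x)\sum_t\Delta_t(x)^2 .$$

The deviation is *admissible* if $f\in\mathcal K(H)\setminus\{0\}$.

All these quantities are linear in $\mu$. Since $\mathcal A$ is finite,

$$f_t\le\pi_t,\qquad \omega_t\le\pi_t,\qquad |d_t|\le C\omega_t,\qquad \kappa\|\omega\|_1\le\Gamma\le C\|\omega\|_1. \tag{1}$$

By the facts in Section I-C, every feasible flow other than the transmitted path comes from an admissible deviation. Conversely, an admissible deviation gives a feasible flow when it is scaled down and the remaining mass is placed on $c$. The objective value of such a flow exceeds that of the transmitted path by $\Gamma-2\langle v,d\rangle$. Hence the decoder fails exactly when

$$2\langle v,d\rangle\ge\Gamma\quad\text{for some admissible deviation.} \tag{2}$$

For a unit flow, $\Gamma$ equals the quantity $\|\mathbf d\|^2+\sigma_p^2$ of [1]. The generalized Euclidean distance of [1] is therefore $\Gamma/\|d\|_2$, and we define

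$$d_{\min}(c)\triangleq\inf\{\Gamma/\|d\|_2 \mid \mu\text{ admissible},\ d\neq0\}.$$

By the triangle inequality, this infimum is attained at a vertex of the feasible polytope, that is, at a codeword or a JD-PCW.

**Lemma 8.** *We always have $P_{w|c}\ge Q(d_{\min}/2\sigma)$, where $Q$ is the Gaussian tail function. Suppose also that $\Gamma>0$ for all admissible deviations, and let $Z=\sup\langle v,d\rangle/\Gamma$ over these deviations. If $\mathbb EZ\le1/4$, then*

$$P_{w|c}\le\exp\left(-d_{\min}^2/32\sigma^2\right).$$

*Proof:* The first claim follows from (2) and is the pairwise bound of [1]. For the second, failure implies $Z\ge1/2$, and $Z$ is a $(1/d_{\min})$-Lipschitz function of $v$. Gaussian concentration [16, Thm. 5.6] states that a $\lambda$-Lipschitz function of $v$ exceeds its mean by $z$ with probability at most $\exp(-z^2/2\lambda^2\sigma^2)$. Take $z=1/4$. ∎

### C. Typical Codes and Typical Words

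We need only one property of the random code. Guruswami, Manohar, and Mosheiff [14] derived related $\ell_p$ inequalities from expansion for the real kernels of sparse matrices. Here the inequality is needed on the whole fundamental cone, and for all exponents below $\beta$.

**Lemma 9.** *For each $0<b<\beta$ there is a constant $F_b$ such that, whp over a random $H$, every $f\in\mathcal K(H)$ and every set $U$ of positions satisfy*

$$\|f\|_p\le F_bN^{-b}\|f\|_1,\qquad f(U)\le F_b(|U|/N)^b\|f\|_1. \tag{3}$$

*Proof:* See Appendix B. ∎

We call $H$ *$b$-flat* if (3) holds both for $b$ and for $\beta/2$. Put $F=F_{\beta/2}$, and fix $0<\gamma\le1/2$ with

$$F(2\gamma)^{\beta/2}\le1/4. \tag{4}$$

Next, fix $\ell$ so that the middle position in Definition 3 is bad with probability at most $\gamma/(2\mathrm e)$ for every initial state. Let $G$ be the set of $\ell$-good positions, and let $\kappa_0=\gamma/(4\ell+2)$. None of these choices depends on $b$.

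**Definition 10.** Let $B_t=\max_I\left(|I\setminus G|-|I|/2\right)$, where $I\subseteq[1,N]$ is empty or is an interval starting at $t$. For an integer $1\le D\le N$, the word $c$ is *$D$-typical* if

- (T1) at most $\gamma N$ positions are bad;
- (T2) every interval of length at least $D$ is at least half good;
- (T3) $|\{t\mid B_t>z\}|\le 2D+4\mathrm eNz\,\mathrm e^{-\kappa_0z/2}$ for every integer $z\ge1$.

**Lemma 11.** *For every fixed set $U$ of positions,*

$$\Pr\left(|U\setminus G|\ge\gamma|U|\right)\le \mathrm e^{1-\kappa_0|U|}. \tag{5}$$

*Moreover, $c$ is $D$-typical with probability at least $1-9N^2\mathrm e^{-\kappa_0D/2}$.*

*Proof:* See Appendix C. ∎

## III. Pseudo-Codewords at Small Distance

In this section, $H$ is an arbitrary $(J,K)$-regular matrix.

### A. Completion on the Trellis

The canonical completion [6] satisfies the parity checks by letting weight decay geometrically in the Tanner graph. On a trellis there is a further difficulty. A flipped bit may move the path away from the transmitted state, and the flips that bring it back disturb other checks. We handle this by returning only at sparse, randomly placed times.

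**Lemma 12.** *Let $\beta<b<1$, let $c$ be any word, and let $\mu$ be any deviation with $f(\mu)\ne0$. There is a deviation $\nu$ such that both $\nu$ and $\nu+\mu$ are admissible and*

$$\|\pi(\nu)\|_1\le C_bN^b\|f(\mu)\|_p .$$

*Proof:* The condition $b>\beta$ is equivalent to $(J-1)(K-1)^{1-p}<1$. We can therefore choose $\delta\in(0,1)$ such that

$$\rho\triangleq\frac{1+2\delta}{(1-\delta)(K-1)}\quad\text{satisfies}\quad\lambda\triangleq(J-1)(K-1)\rho^p<1 .$$

Put $\Sigma=1+J(K-1)\rho^p/(1-\lambda)$. Since $p>1$, there is an integer $\Lambda$ for which $\tau\triangleq m/(\delta\Lambda)$ satisfies $\tau<1$ and $\Lambda\tau^p\Sigma\le1/2$.

*Step 1: a target profile.* Consider walks on $[1,N]$ with two kinds of steps. A *check step* moves to another bit of a check containing the current bit, and has weight $\rho$. A *time step* moves forward by between $1$ and $\Lambda$ positions, and has weight $\tau$. The weight of a walk is the product of its step weights. Let $\phi_t$ be the maximum of $\delta^{-1}f_i(\mu)\times\text{weight}$ over all $i$ and all walks from $i$ to $t$, including the empty walk. Then

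$$f_t(\mu)\le\delta\phi_t,\qquad \phi_t\ge\rho\phi_i\ \text{ if $i,t$ share a check},\qquad \phi_t\ge\tau\phi_i\ \text{ if }0\le t-i\le\Lambda. \tag{6}$$

Both step weights are less than one. The maximum is thus attained by a walk in which consecutive check steps use different checks. For such walks from a fixed start, the $p$th powers of the weights sum to at most $\Sigma$ if no time steps are allowed. In general they sum to at most $\Sigma\sum_{n\ge0}(\Lambda\tau^p\Sigma)^n\le2\Sigma$. Hence $\|\phi\|_p^p\le2\Sigma\delta^{-p}\|f(\mu)\|_p^p$, and Hölder's inequality gives

$$\|\phi\|_1\le C_bN^b\|f(\mu)\|_p. \tag{7}$$

*Step 2: realizing the profile.* For an offset $T\in\{0,\dots,\Lambda-1\}$, cut time into frames $(T+n\Lambda,T+(n+1)\Lambda]$ with $n\in\mathbb Z$. Reserve the last $m$ positions of each frame. For a level $0<z<\max_t\phi_t$, build a word $x^{z,T}$ from left to right as follows.

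- At an unreserved position $t$, flip $c_t$ exactly when $\phi_t>z$.
- On the reserved positions of a frame, copy $c$ if no flip has occurred in that frame. Otherwise, use a word that reaches the transmitted state at the end of the frame.

For the last frame, pad $c$ with zeros and then truncate. Let $\nu$ be the measure obtained by averaging the point mass at $x^{z,T}$ over $T$ and integrating it over $z$.

Each path starts each frame in the transmitted state. A wrong edge at time $t$ therefore requires $\phi_i>z$ for some $i\in(t-\Lambda,t]$, and so $z<\phi_t/\tau$ by (6). Thus $\pi_t(\nu)\le\phi_t/\tau$, and (7) gives the claimed bound.

Position $t$ is reserved for a fraction $m/\Lambda=\delta\tau$ of the offsets. It follows that

$$(1-\delta)\phi_t\le f_t(\nu)\le\phi_t+\delta\tau\cdot\phi_t/\tau=(1+\delta)\phi_t .$$

Both $f(\nu)$ and $f(\nu+\mu)$ therefore lie between $(1-\delta)\phi$ and $(1+2\delta)\phi$. Every vector $f$ in this range is nonzero. It also lies in $\mathcal K(H)$, because (6) gives

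$$\sum_{i'\in\mathcal N(j)\setminus i}f_{i'}\ge(K-1)(1-\delta)\rho\phi_i=(1+2\delta)\phi_i\ge f_i .\qquad∎$$

The parity checks can now be replaced by an $\ell_p$ penalty.

**Corollary 13.** *For $\beta<b<1$ and every deviation $\mu$ with $d(\mu)\ne0$, admissible or not,*

$$d_{\min}(c)\le C_b\,\frac{\Gamma(\mu)+N^b\|f(\mu)\|_p}{\|d(\mu)\|_2}.$$

*Proof:* One of $d(\nu)$ and $d(\nu)+d(\mu)$ has norm at least $\|d(\mu)\|_2/2$. Also, $\Gamma(\nu)\le C\|\pi(\nu)\|_1$ by (1). ∎

### B. Ramp Pseudo-Codewords

Let $L\ge m$ be an integer with $m+5L\le N$. Define the window $W=(m,m+5L]$ and its middle fifth $W_0=(m+2L,m+3L]$. A *shadow* is a path that starts in an arbitrary state at time $m$ and is driven by the transmitted inputs $c_{m+1},c_{m+2},\dots$. Let $n_0$ and $n_1$ count the positions of $W_0$ and of $W$, respectively, at which its output differs from the transmitted output.

**Lemma 14.** *If a shadow has $n_0\ge1$, then, for $\beta<b<1$,*

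$$d_{\min}^2(c)\le C_b\left(n_1+(N/L)^b\right)^2/n_0 .$$

*Proof:* For $0\le T<L$, let $x^T$ agree with $c$ outside two blocks of length $m$. On $(m+T,2m+T]$ it steers onto the shadow, and on $(m+3L+T,2m+3L+T]$ it steers back to the transmitted path. Let the *ramp* $\mu$ give mass $1/L$ to each $x^T$.

All these paths follow the shadow on $W_0$, so $\|d(\mu)\|_2^2\ge\kappa n_0$. Also, $\Gamma(\mu)\le C(n_1+2m)$. Finally, $f(\mu)$ is supported on $W$ and bounded by $m/L$, so

$$\|f(\mu)\|_p\le5mL^{-b}. \tag{8}$$

Apply Corollary 13. ∎

**Lemma 15.** *Suppose the channel is not synchronizing. With probability at least $1-\mathrm e^{1-\kappa_0L}$, some shadow has $n_0\ge(L/2-2\ell)/(2\ell+1)$. In particular, the channel has Type III.*

*Proof:* The restriction of $c$ to $W$ is not a reset word. Some shadow therefore does not merge with the transmitted path on $W$, and it uses a wrong edge at every time in $W$. By (5), at least half of $W_0$ is good with the stated probability. Each good $t$ with $[t-\ell,t+\ell]\subseteq W_0$ has a differing output in that interval. Each differing output is counted at most $2\ell+1$ times. The last claim follows by letting $L$ grow. ∎

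## IV. Distance Guarantees

A wrong edge at a good position forces a wrong output within distance $\ell$. A wrong edge at time $t$ also requires either a wrong input at time $t$ or a wrong edge at time $t-1$. Hence every deviation satisfies

$$\pi(G)\le C\Gamma,\qquad \pi_t\le\pi_{t-1}+f_t,\qquad \pi_0\triangleq0. \tag{9}$$

Suppose that $H$ is $b$-flat and that (T1) holds. By (3) and (4), an admissible deviation has at most a quarter of $\|f\|_1$ on bad positions. Therefore

$$\|f\|_1\le2f(G)\le2\pi(G)\le C\Gamma. \tag{10}$$

In particular $\Gamma>0$, so the variable $Z$ of Lemma 8 is defined. The first guarantee applies to every channel type.

**Lemma 16.** *Let $0<b<\beta$, $0<\theta'<b/(1+b)$, and $D=\lceil N^{\theta'}\rceil$. If $H$ is $b$-flat, $c$ is $D$-typical, and $N$ is large enough, then*

$$d_{\min}^2(c)\ge\kappa D,\qquad \mathbb EZ\le C\sigma .$$

*The constants do not depend on $b$ or $\theta'$.*

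*Proof:* Note that $D(D/N)^b\to0$. Fix an admissible deviation. For $t\ge D$, the interval $(t-D,t]$ contains at least $D/2$ good positions $s$. Averaging $\pi_t\le\pi_s+f((s,t])$ over them, and using (3), (9), and (10), gives

$$\pi_t\le\frac2D\pi(G)+F_b(D/N)^b\|f\|_1\le\frac{C\Gamma}{D}. \tag{11}$$

For $t<D$, the same bound follows from $\pi_t\le f([1,t])$. By (1), $\|d\|_2^2\le\|d\|_1\|d\|_\infty\le C\Gamma^2/D$. This proves the first claim.

For the second claim, homogeneity allows us to take $\sigma=1$. We use Lindley's queueing recursion backward in time:

$$S_{N+1}=0,\qquad S_t=\max\{0,\ S_{t+1}+|v_t|-4\cdot\mathbf 1_G(t)\}.$$

Then $|v_t|\le4\cdot\mathbf 1_G(t)+S_t-S_{t+1}$. Summation by parts and (9) give

$$\sum_t|v_t|\pi_t\le4\pi(G)+\sum_tS_t(\pi_t-\pi_{t-1})\le C\Gamma+\sum_tS_tf_t. \tag{12}$$

Unrolling the recursion shows that $S_t\le A_t+4B_t$, where $A_t=\max_I\sum_{s\in I}(|v_s|-2)$ and $I$ ranges as in Definition 10.

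Since $\mathbb E\,\mathrm e^{|v_s|-2}\le2\mathrm e^{-3/2}<1/2$, we have $\mathbb E\,\mathrm e^{A_t}\le2$. Hence $\mathbb E\|A\|_{2/\beta}\le CN^{\beta/2}$. Hölder's inequality and (3) give

$$\sum_tA_tf_t\le FN^{-\beta/2}\|A\|_{2/\beta}\|f\|_1 .$$

Next, (T2) implies $B_t\le D$. By (T3), the set $\{t\mid B_t>z\}$ has size at most $\max\{4D,\,8\mathrm eNz\,\mathrm e^{-\kappa_0z/2}\}$. Apply (3) with exponent $b$ in the first case and $\beta/2$ in the second. For large $N$, this yields

$$\sum_tB_tf_t\le\sum_{z=0}^Df(\{B>z\})\le\|f\|_1\Big(1+DF_b(4D/N)^b+F\sum_{z\ge1}\big(8\mathrm ez\,\mathrm e^{-\kappa_0z/2}\big)^{\beta/2}\Big)\le C\|f\|_1 .$$

Substitute both bounds into (12), and use (1) and (10). We obtain $Z\le C(1+N^{-\beta/2}\|A\|_{2/\beta})$, whose expectation is at most $C$. ∎

A stronger guarantee holds when each input influences few outputs. Let $U_i$ consist of $i$ and all times $t\in(i,N]$ at which two runs, started from any two states at time $i$ and driven by $c_{i+1},c_{i+2},\dots$, can have different outputs. Put

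$$u=\max_i|U_i|,\qquad r=\max_t|\{i\mid t\in U_i\}|.$$

**Lemma 17.** *If $0<b<\beta$, $H$ is $b$-flat, and (T1) holds, then*

$$d_{\min}(c)\ge\kappa_b\,(N/r)^b/u^{1-b},\qquad \mathbb EZ\le Cu\sigma .$$

*Proof:* Pass from $c$ to $x$ through the hybrid words $(x_1,\dots,x_i,c_{i+1},\dots,c_N)$. The $i$th change does nothing if $x_i=c_i$, and otherwise it alters outputs only in $U_i$. Hence

$$\omega_t\le\sum_{i:\,t\in U_i}f_i. \tag{13}$$

Hölder's inequality gives $\|\omega\|_p^p\le r^{p-1}u\|f\|_p^p$. Since $p<2$, (1), (3), and (10) imply

$$\|d\|_2\le\|d\|_p\le C_br^bu^{1-b}N^{-b}\Gamma ,$$

which is the first claim.

By (13), we also have $\langle v,d\rangle\le C\sum_if_iV_i$, where $V_i=\sum_{t\in U_i}|v_t|$. Minkowski's inequality gives $\mathbb E\|V\|_{2/\beta}\le Cu\sigma N^{\beta/2}$. The second claim now follows from Hölder's inequality, (3), and (10). ∎

For Type I channels, both $r$ and $u$ are bounded. For Type II channels, $u$ is bounded.

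For a synchronizing channel, fix a nonempty reset word, and let $R(c)$ be the length of the longest subword of $c$ that does not contain it. If $t\in U_i$ and $t>i$, then $c_{i+1}\cdots c_{t-1}$ does not contain the reset word. Cutting intervals into disjoint blocks of the length of this word, we obtain

$$r,u\le R(c)+2,\qquad \Pr(R(c)\ge L)\le CN\mathrm e^{-\kappa L}. \tag{14}$$

By Lemma 15, channels of Types I and II are synchronizing.

## V. Error Rate Prediction

### A. Typical and Average Error Rates

Fix $\sigma_0>0$ so that, for $\sigma<\sigma_0$, the bound on $\mathbb EZ$ in Lemma 16 is at most $1/4$. For Types I and II, require the same of Lemma 17. This $\sigma_0$ depends only on the channel, $J$, and $K$. We use the elementary bound $-\ln Q(z)\le C(1+z^2)$ throughout.

**Theorem 18.** *Consider a primitive, observable FSISIC, a random $(J,K)$-regular $H$ with $3\le J<K$, and a uniform word $c$. Let*

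$$\theta=\begin{cases}2\beta&\text{if the channel is synchronizing,}\\ \beta/(1+\beta)&\text{otherwise.}\end{cases}$$

*For each fixed $\sigma<\sigma_0$, whp over $(H,c)$,*

$$d_{\min}^2(c)=N^{\theta+o(1)},\qquad -\ln P_{w|c}=N^{\theta+o(1)} .$$

*Both upper bounds hold, whp over $c$, for every $(J,K)$-regular $H$ and each fixed $\sigma>0$.*

*Proof:* For the upper bounds, take $\beta<b<1$. Whp there is a good position. Flip the input there and steer back in the next $m$ steps, truncating at $N$ if necessary. The point mass at this word has $\Gamma\le C$, $\|f\|_p\le m+1$, and $\|d\|_2\ge\kappa$. Corollary 13 gives

$$d_{\min}^2(c)\le C_bN^{2b}. \tag{15}$$

If the channel is not synchronizing, take $L=\lceil N^{b/(1+b)}\rceil$, so that $(N/L)^b\le L$. Lemmas 14 and 15 give $d_{\min}^2\le C_bL$ whp. In both cases, apply the first part of Lemma 8 and take $b$ close to $\beta$.

For the lower bounds, take $b<\beta$ and $\theta'<b/(1+b)$. By Lemmas 9 and 11, the hypotheses of Lemma 16 hold whp. Thus $\mathbb EZ\le1/4$ and $d_{\min}^2\ge\kappa N^{\theta'}$. If the channel is synchronizing, then (14) gives $r,u\le\ln^2N$ whp. Lemma 17 then improves the distance bound to $\kappa_bN^{2b}/\ln^4N$. Apply the second part of Lemma 8, and take $b$ and $\theta'$ close to their upper limits. ∎

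The average WER can be dominated by rare transmitted words. This is where the three types appear.

**Theorem 19.** *Consider a primitive, observable FSISIC and a random $(J,K)$-regular $H$ with $3\le J<K$. Let*

$$\bar\theta=\begin{cases}2\beta&\text{for Type I,}\\ 2\beta/(1+2\beta)&\text{for Type II,}\\ \beta/(1+\beta)&\text{for Type III.}\end{cases}$$

*For each fixed $\sigma<\sigma_0$, whp over $H$,*

$$-\ln P_w=N^{\bar\theta+o(1)} .$$

*The upper bound on $-\ln P_w$ holds for every $(J,K)$-regular $H$ and each fixed $\sigma>0$.*

*Proof:* First take $\beta<b<1$. For each type, we exhibit a sufficiently likely set of words with small distance.

- *Type I.* Inequality (15) holds for at least half of all words.
- *Type II.* Let $L=\lceil N^{2b/(1+2b)}\rceil$. Since the channel is not of Type I, there are two states and a word of length at least $3L$ whose runs differ in their last output. By deleting a prefix and updating the two states, we may take the length to be exactly $3L$. With probability at least $2^{-m-3L}$, the word $c$ steers to the first state in $m$ steps and continues with this word. The shadow from the second state then has $n_0\ge1$ and $n_1\le C$. Lemma 14 gives $d_{\min}^2\le C_b(N/L)^{2b}\le C_bL$.
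- *Type III.* Let $L=\lceil N^{b/(1+b)}\rceil$. Some pair of runs differs at more than $|\mathcal S|^2$ times, and two of these times are entered in the same pair of states. Hence some word $w$ returns a pair $(s,s')$ to itself and produces a differing output. With probability at least $2^{-m-5L}$, the word $c$ steers to $s$ and repeats $w$ throughout $W$. The shadow from $s'$ has $n_0\ge\lfloor L/|w|\rfloor$, so Lemma 14 gives $d_{\min}^2\le C_bL$.

By Lemma 8, $-\ln P_w$ is $O(N^{2b})$ in the first case and $O(L)$ in the other two.

Now take $b<\beta$, and assume that $H$ is $b$-flat. We add the probability of the exceptional words to the bound of Lemma 8 for the remaining words.

- *Type I.* By (5) and Lemma 17,
$$P_w\le\mathrm e^{1-\kappa_0N}+\exp(-\kappa_bN^{2b}/\sigma^2).$$
- *Type II.* With $L=\lceil N^{2b/(1+2b)}\rceil$, (5), (14), and Lemma 17 give
$$P_w\le\mathrm e^{1-\kappa_0N}+CN\mathrm e^{-\kappa L}+\exp(-\kappa_b(N/L)^{2b}/\sigma^2).$$
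- *Type III.* With $\theta'<b/(1+b)$ and $D=\lceil N^{\theta'}\rceil$, Lemmas 11 and 16 give
$$P_w\le9N^2\mathrm e^{-\kappa_0D/2}+\exp(-\kappa D/\sigma^2).$$

Taking $b$ close to $\beta$, and $\theta'$ close to $b/(1+b)$, completes both bounds. ∎

We can now answer the original question.

**Corollary 20.** *On a partial-response channel, the exponents in Theorems 18 and 19 are $\theta=\bar\theta=2\beta$ without a precoder and $\theta=\bar\theta=\beta/(1+\beta)$ with a precoder.*

*Proof:* Combine Proposition 5 and Lemma 15. ∎

For the degree pairs simulated in [1], precoding changes the exponent from $2/3$ to $1/4$ for $(3,5)$ codes, and from about $0.351$ to about $0.149$ for $(3,27)$ codes.

**Remark 21.** Kim and Pfister observe that the WER depends on the transmitted word. For the two channels of Example 6, this dependence is strong enough to give the typical and average WER different exponents. For partial-response channels, the two exponents agree.

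### B. Bounded Metrics and Separate Decoding

On memoryless channels, bounding the log-likelihood ratios can neutralize the canonical completion [10]. It does not neutralize the ramp.

Let $\psi:\mathcal A^2\to[0,\infty)$ vanish exactly on the diagonal; the Hamming metric is one example. Consider the joint LP with branch metrics $\psi(y_t,a(e))$ and received words $y\in\mathcal A^N$. Let $n_\psi(c)$ be the least number of symbols of $a(c)$ that must be changed to make this decoder fail.

**Theorem 22.** *In the setting of Theorem 18, fix such a metric $\psi$. If the channel has Type I, then $n_\psi(c)=\Omega(N)$ whp. If it is not synchronizing, then*

$$n_\psi(c)=N^{\beta/(1+\beta)+o(1)}\quad\text{whp},$$

*and a single burst of length $N^{\beta/(1+\beta)+o(1)}$ suffices for failure.*

*Proof:* In this proof, constants may depend on $\psi$. If $y$ and $a(c)$ differ only on $U$, then the excess cost of a deviation over the transmitted path is at least $\kappa\Gamma-C\omega(U)$. For Type I, (13), (3), and (10) give $\omega(U)\le C(|U|/N)^{\beta/2}\Gamma$ for admissible deviations. For every type, (11) gives $\omega(U)\le C|U|\Gamma/D$. These inequalities prove the two lower bounds.

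For the upper bound, take $\beta<b<1$ and $L=\lceil N^{b/(1+b)}\ln N\rceil$. Let $y$ equal the output of the shadow of Lemma 15 on $W$, and let it equal $a(c)$ elsewhere. Each path of the ramp $\mu$ has nonpositive excess cost at all times except its $2m$ steering times. It gains at least $\kappa$ at each of the $n_0$ differing positions in $W_0$. The excess cost of $\mu$ is therefore at most $C-\kappa L$.

By Lemma 12 and (8), the completion $\nu$ has excess cost at most $C\|\pi(\nu)\|_1\le C_b(N/L)^b=o(L)$. The admissible deviation $\mu+\nu$ thus has negative excess cost for large $N$. Take $b$ close to $\beta$. ∎

**Remark 23.** Outside $W$, the last argument uses only the boundedness of the metric. It therefore also applies to Gaussian noise with a fixed clipped metric $\min\{(y-a)^2,\Theta\}$. It suffices that every $y_t$ with $t\in W$ lies within a small fixed distance of the shadow output, and this event has probability $\mathrm e^{-O(L)}$. On a non-synchronizing channel, the clipped decoder thus still has $P_{w|c}\ge\exp(-N^{\beta/(1+\beta)+o(1)})$ whp.

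The next result shows that the loss is due to the joint LP, since the same code and channel allow exponential decay.

**Proposition 24.** *On a primitive, observable FSISIC, apply the Viterbi detector while ignoring the code, and then apply the LP decoder of [3] to its hard decisions. For sufficiently small $\sigma$, whp over a random $H$, the average WER of this receiver is at most $\mathrm e^{-\kappa N}$.*

*Proof:* Except with probability $\mathrm e^{-\kappa N}$, (T1) holds and $\|v\|_2^2\le2\sigma^2N$. The detected word $\hat x$ satisfies $\|\Delta(\hat x)\|_2\le2\|v\|_2$. By (9), applied to the point mass at $\hat x$, its error set $U$ has size at most $\gamma N+C\sigma^2N\le2\gamma N$. In the second stage, a nonzero $f\in\mathcal K(H)$ has excess cost $\|f\|_1-2f(U)$. This is positive by (3) and (4). ∎

## VI. Conclusions

For random cosets of random regular LDPC codes, we determined the growth exponent of the minimum generalized Euclidean distance on every primitive, observable FSISIC. We also determined the exponents of the typical and average WER at sufficiently high SNR. The channel affects these exponents only through the way a state error propagates under a common input. A recursive precoder lets a pseudo-codeword enter a wrong state gradually and stay there, which reduces the exponent from $2\beta$ to $\beta/(1+\beta)$.

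The results are asymptotic, and we have not optimized $\sigma_0$ or located the block length at which precoding starts to hurt. They also do not show whether turbo equalization suffers a similar loss.

## Appendix: Proof Details

### A. Proof of Proposition 5

The input can set each $w_t$ freely. Hence the channel is primitive, and uniform inputs make the $w_t$ independent and uniform.

Suppose that another segment $w'$ has the transmitted outputs on a window of length $2\ell+1$. Then $\zeta=w-w'$ takes values in $\{0,\pm1\}$ and satisfies $\sum_ih_i\zeta_{t-i}=0$ on the window. If $n_h=0$, then $\zeta$ vanishes there.

Otherwise, $\zeta$ is determined by the $n_h$ values that precede the window, so there are at most $3^{n_h}$ candidates. Since $h_0h_{n_h}\ne0$, a candidate with $n_h$ consecutive zeros vanishes identically. Every other candidate has at least $\lfloor2\ell/n_h\rfloor$ nonzero entries in the window, and each such entry forces the value of $w_t$. Thus only $\zeta=0$ is possible, except with probability $3^{n_h}2^{-\lfloor2\ell/n_h\rfloor}$. For $\ell\ge\max(n_h,n_q)$, this determines the middle edge, so the channel is observable.

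If $n_q=0$, then the state is a function of the last $n_h$ inputs. The channel is therefore synchronizing and of Type I. If $n_q\ge1$, then the mod-2 difference of two runs with a common input obeys the homogeneous precoder recursion. Because $q_{n_q}=1$, this recursion acts invertibly on the last $n_q$ differences. A nonzero difference never disappears, so there is no reset word. ∎

### B. Proof of Lemma 9

The condition $b<\beta$ is equivalent to $(J-1)(K-1)^{1-p}>1$. We can therefore choose $\xi>0$ such that

$$\lambda\triangleq(J-1-\xi)\left(1+(K-1)^{1-p}\right)>J .$$

We first recall the standard expansion bound: for some $\alpha>0$, whp

$$|\mathcal N(U)|\ge(J-1-\xi)|U|\quad\text{whenever }|U|\le\alpha N. \tag{16}$$

To see this, expose the $Js$ edges of a set of size $s\le\alpha N$ in the configuration model. Each edge meets a previously seen check with conditional probability at most $2Ks/N$. A violation of (16) needs more than $(1+\xi)s$ such edges. For small $\alpha$, the probability of any violation is at most

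$$\sum_{1\le s\le\alpha N}\binom Ns2^{Js}(2Ks/N)^{(1+\xi)s}\le\sum_{1\le s\le\alpha N}\left(C_b(s/N)^\xi\right)^s=o(1).$$

The configuration model has no double edges with probability bounded away from zero. Hence (16) also holds whp for a random $H$.

Now let $f\in\mathcal K(H)\setminus\{0\}$, and put $M_j=\max_{i\in\mathcal N(j)}f_i$. The other $K-1$ entries of check $j$ sum to at least $M_j$. By convexity,

$$J\|f\|_p^p=\sum_j\sum_{i\in\mathcal N(j)}f_i^p\ge\left(1+(K-1)^{1-p}\right)\sum_jM_j^p .$$

Put $z_0=\|f\|_1/(\alpha N)$. For $z\ge z_0$, the set $\{i\mid f_i>z\}$ has size at most $\alpha N$, and its neighborhood is $\{j\mid M_j>z\}$. By (16),

$$\sum_jM_j^p\ge(J-1-\xi)\int_{z_0}^\infty pz^{p-1}|\{f>z\}|\,dz\ge(J-1-\xi)\left(\|f\|_p^p-Nz_0^p\right).$$

Together these give $\|f\|_p^p\le\frac{\lambda}{\lambda-J}Nz_0^p$, which is the first inequality in (3). The second follows from Hölder's inequality. ∎

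### C. Proof of Lemma 11

Remove from $U$ the at most $2\ell$ positions outside $(\ell,N-\ell]$, and split the rest into residue classes $U^{(k)}$ modulo $2\ell+1$. Within a class, the windows are disjoint. Given the inputs before its window, each position is bad with probability at most $\gamma/(2\mathrm e)$. Therefore

$$\mathbb E\exp|U^{(k)}\setminus G|\le\exp(\gamma|U^{(k)}|/2).$$

Hölder's inequality over the classes gives

$$\mathbb E\exp\frac{|U\setminus G|}{2\ell+1}\le\mathrm e^{1+\kappa_0|U|},$$

and (5) follows from Markov's inequality. In particular, (T1) fails with probability at most $\mathrm e^{1-\kappa_0N}$, and (T2) fails with probability at most $N^2\mathrm e^{1-\kappa_0D}$.

Suppose that (T3) fails for some $z$, necessarily with $z\le N$. Each $t$ with $B_t>z$ lies in an interval of length greater than $2z$ that is more than half bad. Take a minimal subfamily of these intervals with the same union, and order it by left endpoints. Its odd-numbered members are disjoint, and so are its even-numbered members. One of these two families has a union $U$ of size

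$$n>D+2\mathrm eNz\,\mathrm e^{-\kappa_0z/2}.$$

This set is more than half bad and consists of at most $n/(2z)$ intervals. It is determined by at most $n/z$ boundary points among $N+1$ gaps. For given $n$ and $z$, the number of possible sets is thus at most

$$\sum_{i\le n/z}\binom{N+1}{i}\le\left(\frac{\mathrm e(N+1)z}{n}\right)^{n/z}\le\mathrm e^{\kappa_0n/2}.$$

By (5) and a union bound over these sets, $n$, and $z$, condition (T3) fails with probability at most $N^2\mathrm e^{1-\kappa_0D/2}$. Adding the three failure probabilities proves the lemma. ∎
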